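# An interior proximal point method with φ-divergence for equilibrium problems with a weak Minty point: finite length in the piecewise polyhedral case

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the interior proximal point method with $\varphi$-divergence on a polyhedron in $\mathbb R^n$, for bifunctions that are upper semicontinuous in the first variable and convex in the second. Pseudomonotonicity is replaced by a weak Minty condition, with constant $\rho\ge0$, at one point. Let $\nu>\mu$ be the weights of the kernel, and let the regularization parameters be bounded by $\bar\lambda$, where $2\rho\bar\lambda<(\nu-\mu)/(\nu+\mu)^2$. Then every generated sequence is bounded and its cluster points are solutions. For the logarithmic-quadratic kernel, this threshold cannot be increased. If the bifunction is also piecewise polyhedral, the sequence has finite length and therefore converges, although its limit need not be a weak Minty point. Convergence can fail for polynomial variational inequalities of degree two. For general bifunctions we prove convergence under an additional local condition, which holds in the pseudomonotone case.

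**Keywords** Equilibrium problem · interior proximal point method · weak Minty condition · finite length

## 1 Introduction

Let $C\subset\mathbb R^n$ be a polyhedron with nonempty interior that contains no line, and let $f:C\times C\to\mathbb R$ vanish on the diagonal. We consider the equilibrium problem

$$EP(f,C):\qquad\text{find }x^*\in C\text{ with }f(x^*,y)\ge0\text{ for all }y\in C, \tag{1}$$

whose solution set is written $S(f,C)$. The model covers minimization, complementarity and Nash problems [2]. The choice $f(x,y)=\langle F(x),y-x\rangle$ gives the variational inequality for a map $F$.

Proximal methods for (1) were analyzed by Konnov [10] and by Iusem and Sosa [9]. Oliveira, Santos, Silva and Brito [12] regularize with the second-order homogeneous distances of Auslender, Teboulle and Ben-Tiba [1], which keep the iterates inside $\operatorname{int}C$. Their main result [12, Theorem 4] gives convergence for solvable problems when $f$ is pseudomonotone and $\theta$-undermonotone, and the parameters satisfy $\theta<\lambda_k\le\bar\lambda$.

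Pseudomonotonicity makes every solution $z$ a Minty point, that is, $f(\cdot,z)\le0$. One Minty point is known to be enough for the cluster points of the Euclidean method to be solutions [10]. For operators, Diakonikolas, Daskalakis and Jordan [3] introduced the weak Minty inequality $\langle F(x),x-z\rangle\ge-\rho\|F(x)\|^2$. The Euclidean proximal method has been studied under conditions of this type, with step sizes larger than $2\rho$ [4,6].

Convergence of the whole sequence is a separate question. The Fejér argument needs a cluster point that is itself a (weak) Minty point, and so this property is assumed of all solutions, as in [4,10]. One can avoid the assumption by changing the algorithm and projecting onto a growing family of cuts [15,17]. For affine problems, error bounds give convergence under monotonicity-type assumptions [16] or symmetry [11].

Here we leave the algorithm of [12] unchanged. We assume that one point $z$ satisfies a weak Minty condition adapted to constrained bifunctions (Definition 2), and that

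$$0<\lambda_k\le\bar\lambda,\qquad 2\rho\bar\lambda<\frac{\nu-\mu}{(\nu+\mu)^2}. \tag{2}$$

For $\rho=0$ this says only that the parameters are bounded. Under the usual semicontinuity and convexity assumptions, we prove the following for every generated sequence.

- The sequence is bounded and its cluster points solve (1) (Theorem 2). The constant in (2) cannot be increased for the logarithmic-quadratic kernel (Example 1).
- The whole sequence converges under a local condition at the solutions (Theorem 3). This contains [12, Theorem 4], without undermonotonicity or a lower bound on $\lambda_k$.
- If $f$ is piecewise polyhedral, no condition at the other solutions is needed. The sequence converges, and $\sum_k\|x^{k+1}-x^k\|\le M\|x^0-z\|$ with $M$ independent of $x^0$ (Theorem 4).

The last statement is our main result. It applies to every affine variational inequality with a Minty point, without symmetry or monotonicity. To our knowledge it is new even for the classical proximal point method (Corollary 2). It fails for polynomial maps of degree two (Example 2), and under its hypotheses convergence can be arbitrarily slow (Example 3).

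Section 2 contains the definitions, a criterion for finite length, and an existence result for the subproblems. Section 3 states the algorithm and gives the convergence results and examples.

## 2 Preliminaries

Write $C=\{x:Ax\le b\}$, where $A$ is an $m\times n$ matrix of rank $n$. Throughout, $\mathbb R^n$ carries the inner product $\langle x,y\rangle=(Ax)^T(Ay)$. Norms, gradients and projections refer to it, so $\|\cdot\|$ is the norm denoted $\|\cdot\|_A$ in [12]. Define $a_i$ by $\langle a_i,x\rangle=(Ax)_i$, and put $l_i(x)=b_i-\langle a_i,x\rangle$. Then

$$x=\sum_{i=1}^m\langle a_i,x\rangle a_i,\qquad \|x\|^2=\sum_{i=1}^m\langle a_i,x\rangle^2. \tag{3}$$

**Definition 1** The bifunction $f$ is *monotone* if $f(x,y)+f(y,x)\le0$ on $C\times C$. It is *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$.

**Definition 2** Let $\rho\ge0$ and $U\subset C$. A point $z\in C$ is a *$\rho$-Minty point on $U$* if for every $x\in U$ there is $y\in C$ with

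$$f(x,y)\le0,\qquad \|y-z\|^2\le-4\rho f(x,y).$$

When $U=C$ we omit the words "on $U$".

*Remark 1* For $\rho=0$ the condition reads $f(x,z)\le0$, and it becomes weaker as $\rho$ grows. For a variational inequality it implies $\langle F(x),x-z\rangle\ge-\rho\|F(x)\|^2$ (Lemma 5 below, with $w=0$). The converse holds at every $x$ for which $y=z-2\rho F(x)$ belongs to $C$.

For $x\in C$, let

$$T(x)=\{g\in\mathbb R^n: f(x,y)\ge\langle g,y-x\rangle\ \text{ for all }y\in C\}.$$

**Definition 3** The bifunction $f$ is *piecewise polyhedral* if the closure of $\{(x,g):x\in\operatorname{int}C,\ g\in T(x)\}$ is a finite union of polyhedra.

This adapts Robinson's notion of a polyhedral multifunction [13]. It holds for

$$f(x,y)=\langle F(x),y-x\rangle+\psi(y)-\psi(x)$$

when $F$ is continuous and piecewise affine, with finitely many pieces, and $\psi:\mathbb R^n\to\mathbb R$ is convex and piecewise linear-quadratic [14, Proposition 12.30]. It also holds for the Nash–Cournot bifunctions $\langle Px+Qy+q,y-x\rangle$ with $Q$ positive semidefinite and $P$ arbitrary.

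**Lemma 1** *Let $K\subset\mathbb R^n$ be nonempty, compact and convex. If $\Phi:K\times K\to\mathbb R$ vanishes on the diagonal, is upper semicontinuous in its first variable and is convex in its second, then $S(\Phi,K)\ne\emptyset$.*

*Proof* This is Ky Fan's inequality [5]. ∎

The next lemma is a variant of Hoffman's error bound [8], obtained by the standard device of sign-compatible decomposition. What matters for us is that both summands stay in the cone.

**Lemma 2** *Let $P$ be a polyhedral cone and $\Lambda$ a linear map into $\mathbb R^N$. There is $c>0$ such that each $\xi\in P$ can be written as $\xi'+\xi''$ with*

$$\xi',\xi''\in P,\qquad\Lambda\xi'=0,\qquad\|\xi''\|\le c\|\Lambda\xi\|_1.$$

*Proof* For each closed orthant $O$ of $\mathbb R^N$, fix finitely many generators $\xi_j$ of the cone $P\cap\Lambda^{-1}(O)$. If $\Lambda\xi\in O$, write $\xi=\sum_j\alpha_j\xi_j$ with $\alpha_j\ge0$. Then $\|\Lambda\xi\|_1=\sum_j\alpha_j\|\Lambda\xi_j\|_1$. Let $\xi'$ collect the terms with $\Lambda\xi_j=0$, and let $\xi''$ collect the others. Any $c$ exceeding the finitely many ratios $\|\xi_j\|/\|\Lambda\xi_j\|_1$ with $\Lambda\xi_j\neq0$ will do. ∎

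We now prove the criterion that replaces the usual Fejér lemma. It allows the reference point to change at every step. A related estimate, for products of relaxed projections onto finitely many subspaces, is due to Güntürk and Thao [7].

**Lemma 3** *Let $\delta>0$, and let a number $c_L\ge0$ be given for each linear subspace $L\subset\mathbb R^n$. There is a constant $M$, depending only on these data, with the following property. Let $\{x^k\}$ be a sequence and put $s_k=\|x^{k+1}-x^k\|$. Suppose that for every $k$ and every $L$ some $q\in L$ satisfies*

$$\|x^{k+1}-q\|^2+\delta s_k^2\le\|x^k-q\|^2,\qquad \|x^{k+1}-q\|\le c_L\big(\operatorname{dist}(x^{k+1},L)+s_k\big). \tag{4}$$

*Then $\sum_k s_k\le M\|x^0\|$.*

*Proof* Let $\Pi_L$ be the orthogonal projection onto $L$. We show that for every $L$ there is $M_L\ge1$, independent of the sequence, such that

$$\sum_{k=\alpha}^{\beta-1}s_k\le M_L\Big(\operatorname{dist}(x^\alpha,L)+\sum_{k=\alpha}^{\beta-1}\|\Pi_L(x^{k+1}-x^k)\|\Big)\quad\text{whenever }\alpha\le\beta. \tag{5}$$

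The case $L=\{0\}$ is the lemma, and the case $L=\mathbb R^n$ is trivial. We use downward induction on $\dim L$.

Fix $L\ne\mathbb R^n$ and assume (5) for all subspaces of larger dimension. Put

$$y^k=x^k-\Pi_Lx^k,\qquad d_k=\|y^k\|,\qquad p_k=\|\Pi_L(x^{k+1}-x^k)\|,\qquad r_k=\frac{s_k^2}{d_k+d_{k+1}+s_k},$$

with $r_k=0$ if $s_k=0$. Note that $s_k\le p_k+d_k+d_{k+1}$.

*Step 1: the distance to $L$.* We claim that, with $c=6c_L+1+2\delta$,

$$d_{k+1}-d_k+\delta r_k\le c\,p_k. \tag{6}$$

We may assume $s_k>0$. If $p_k>d_k+d_{k+1}$, then $d_{k+1}-d_k\le p_k$ and $r_k\le s_k\le2p_k$, which gives (6).

Otherwise $0<s_k\le2(d_k+d_{k+1})$. Splitting the first inequality of (4) along $L$ and $L^\perp$, and then using the second, we obtain

$$d_{k+1}^2-d_k^2+\delta s_k^2\le p_k\big(2\|x^{k+1}-q\|+p_k\big)\le(6c_L+1)\,p_k\,(d_k+d_{k+1}).$$

Division by $d_k+d_{k+1}$ gives (6).

Fix $\alpha<\beta$ and set $B=d_\alpha+c\sum_{k=\alpha}^{\beta-1}p_k$. Summing (6), and using $|t|=2\max\{t,0\}-t$, we get

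$$\max_{\alpha\le k\le\beta}d_k\le B,\qquad\sum_{k=\alpha}^{\beta-1}r_k\le B/\delta,\qquad\sum_{k=\alpha}^{\beta-1}|d_{k+1}-d_k|\le2B. \tag{7}$$

*Step 2: motion inside a narrow cone.* For a unit vector $u\in L^\perp$, put $\eta_u=1/(2M_{L+\mathbb Ru})\le1/2$ and

$$N(u,\eta)=\Big\{y\in L^\perp\setminus\{0\}:\big\|\,y/\|y\|-u\,\big\|<\eta\Big\}.$$

Suppose $y^k,y^{k+1}\in N(u,\eta_u)$. The vector $(y^k+y^{k+1})/(d_k+d_{k+1})$ is a convex combination of $y^k/d_k$ and $y^{k+1}/d_{k+1}$, so it lies within $\eta_u$ of $u$. Its inner product with $y^{k+1}-y^k$ equals $d_{k+1}-d_k$. Hence

$$\|\Pi_{L+\mathbb Ru}(x^{k+1}-x^k)\|\le p_k+|d_{k+1}-d_k|+\eta_us_k.$$

Insert this in (5) for $L+\mathbb Ru$ and absorb the last term on the left. Whenever $y^i,\dots,y^j\in N(u,\eta_u)$, we obtain

$$\sum_{k=i}^{j-1}s_k\le\frac1{\eta_u}\Big(\operatorname{dist}(y^i,\mathbb Ru)+\sum_{k=i}^{j-1}\big(p_k+|d_{k+1}-d_k|\big)\Big). \tag{8}$$

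*Step 3: passing from cone to cone.* By compactness, there is a finite set $\mathcal U$ of unit vectors such that the cones $N(u,\eta_u^2/16)$, $u\in\mathcal U$, cover $L^\perp\setminus\{0\}$. Put $\varepsilon=\min_{u\in\mathcal U}\eta_u/4$ and $M'=2+2/\varepsilon$. We shall use the elementary inequality

$$\Big\|\frac y{\|y\|}-\frac{y'}{\|y'\|}\Big\|\le\frac{2\|y-y'\|}{\|y\|}\qquad(y,y'\ne0). \tag{9}$$

Call step $k$ *long* if $s_k\ge\varepsilon d_k$. For a long step, $d_k+d_{k+1}+s_k\le2d_k+2s_k\le M's_k$, and so $s_k\le M'r_k$. If step $k$ is not long and $y^k\in N(u,\eta_u/2)$ with $u\in\mathcal U$, then $y^{k+1}\neq0$, and (9) gives $y^{k+1}\in N(u,\eta_u)$.

Divide the steps $\alpha,\dots,\beta-1$ into consecutive blocks $i,\dots,j-1$ as follows. If $y^i=0$, take $j=i+1$. This block is a single long step, of length at most $M'r_i$. If $y^i\ne0$, choose $u\in\mathcal U$ with $y^i\in N(u,\eta_u^2/16)$. Let $j$ be the first index in $(i,\beta]$ with $y^j\notin N(u,\eta_u/2)$, or let $j=\beta$ if there is none.

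In a block of the second kind, either the last step is long or $y^j\in N(u,\eta_u)$. Apply (8) up to the index $j-1$ or $j$, respectively. Since $\operatorname{dist}(y^i,\mathbb Ru)\le\eta_u^2d_i/16$ and $1/\eta_u\le M'$, the length $\ell=\sum_{k=i}^{j-1}s_k$ satisfies

$$\ell\le\frac{\eta_u}{16}d_i+M'\sum_{k=i}^{j-1}\big(p_k+|d_{k+1}-d_k|+r_k\big). \tag{10}$$

If $y^j\notin N(u,\eta_u/2)$, then $\ell\ge\|y^j-y^i\|\ge\eta_ud_i/8$. This follows from (9) when $y^j\ne0$, and is clear when $y^j=0$. The first term on the right of (10) is then at most $\ell/2$, and can be absorbed.

Only the last block can end inside $N(u,\eta_u/2)$, and for that block we use $d_i\le B$. Adding over all blocks and applying (7), we find

$$\sum_{k=\alpha}^{\beta-1}s_k\le B+2M'(3+1/\delta)B.$$

This proves (5) for $L$. ∎

We next recall the distance used in [1,12]. Fix $\nu>\mu>0$ and let

$$\varphi(t)=\mu h(t)+\frac\nu2(t-1)^2,\qquad\kappa=\frac\mu{\nu+\mu}<\frac12.$$

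Here $h$ is convex and continuously differentiable on $(0,\infty)$, with

$$h(1)=0,\qquad\lim_{t\downarrow0}h'(t)=-\infty,\qquad1-\frac1t\le h'(t)\le t-1. \tag{11}$$

Every kernel admitted in [12] has these properties. The choice $h(t)=t-\ln t-1$ gives the logarithmic-quadratic kernel. For $x,p\in\operatorname{int}C$, set

$$D_\varphi(x,p)=\sum_{i=1}^ml_i(p)^2\varphi\big(l_i(x)/l_i(p)\big).$$

The following lemma restates the basic estimates of [1] in the form that we need.

**Lemma 4** *Let $x,p\in\operatorname{int}C$.*

*(i) There are numbers $e_i\ge0$ with $e_il_i(x)\le\kappa\langle a_i,x-p\rangle^2$ such that*

$$\nabla_1D_\varphi(x,p)=(\nu+\mu)\Big(x-p+\sum_ie_ia_i\Big).$$

*For the logarithmic-quadratic kernel, $e_il_i(x)=\kappa\langle a_i,x-p\rangle^2$.*

*(ii) We have $\langle\nabla_1D_\varphi(x,p),x-p\rangle\ge\nu\|x-p\|^2$. For fixed $p$, the left side tends to $+\infty$ as $\min_il_i(x)\to0$.*

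*Proof* Put $t_i=l_i(x)/l_i(p)$. Then $l_i(p)(t_i-1)=-\langle a_i,x-p\rangle$ and $\nabla_1D_\varphi(x,p)=-\sum_il_i(p)\varphi'(t_i)a_i$. By (3), the formula in (i) holds with $e_i=\kappa l_i(p)(t_i-1-h'(t_i))$. By (11),

$$0\le t-1-h'(t)\le(t-1)^2/t,$$

with equality on the right for the logarithmic-quadratic kernel. This proves (i).

The left side in (ii) equals $\sum_il_i(p)^2\varphi'(t_i)(t_i-1)$. By (11), $\varphi'(t)(t-1)$ is at least $\nu(t-1)^2$ and tends to $+\infty$ as $t\downarrow0$. ∎

Our assumptions on $f$ are the following.

**A1** For each $y\in C$, the function $f(\cdot,y)$ is upper semicontinuous.

**A2** For each $x\in C$, the function $f(x,\cdot)$ is convex.

**A3** There is a $\rho$-Minty point $z$, for some $\rho\ge0$.

**Lemma 5** *Let $z$ be a $\rho$-Minty point on $U$. Let $x\in U$, $g\in T(x)$, $w\in\mathbb R^m_+$ and $v=g+\sum_iw_ia_i$. Then*

$$\langle v,y-x\rangle\le f(x,y)+\sum_iw_il_i(x)\quad\text{for all }y\in C, \tag{12}$$

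$$\langle v,x-z\rangle+\rho\|v\|^2+\sum_iw_il_i(x)\ge0. \tag{13}$$

*Proof* Inequality (12) follows from $\langle a_i,y-x\rangle=l_i(x)-l_i(y)\le l_i(x)$. Now take $y$ as in Definition 2. If $\rho=0$, then $y=z$ and (13) is immediate. If $\rho>0$, then

$$\langle v,z-x\rangle-\sum_iw_il_i(x)\le\|v\|\,\|y-z\|-\frac{\|y-z\|^2}{4\rho}\le\rho\|v\|^2.\qquad∎$$

We close the section with the solvability of the regularized problem. Case (c) below is the setting of [12, Theorem 2].

**Theorem 1** *Assume A1 and A2. Let $p\in\operatorname{int}C$ and $\lambda>0$, and suppose that one of the following holds:*

*(a) $C$ is bounded;*

*(b) $f$ has a $0$-Minty point $z$;*

*(c) for some $\theta<\lambda$ and all $x,y\in\operatorname{int}C$,*
$$f(x,y)+f(y,x)\le\theta\langle\nabla_1D_\varphi(x,p)-\nabla_1D_\varphi(y,p),x-y\rangle.$$

*Then there is $x\in\operatorname{int}C$ such that*

$$\bar f(x,y):=f(x,y)+\lambda\langle\nabla_1D_\varphi(x,p),y-x\rangle\ge0\quad\text{for all }y\in C.$$

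*Proof* Fix $r>0$, and let $K=\{x\in C:\|x-p\|\le r\}$ and $K_j=\{x\in K:\min_il_i(x)\ge1/j\}$. For large $j$ we have $p\in K_j$, and Lemma 1 gives $x_j\in S(\bar f,K_j)$. Taking $y=p$ yields

$$\lambda\langle\nabla_1D_\varphi(x_j,p),x_j-p\rangle\le f(x_j,p)\le\max_Kf(\cdot,p).$$

By Lemma 4(ii), $\min_il_i(x_j)$ stays bounded away from zero, so it exceeds $1/j$ for some $j$. The point $x=x_j$ is then a local minimizer of the convex function $\bar f(x,\cdot)$ on $K$. Thus $\bar f(x,\cdot)\ge0$ on $K$.

By the same reasoning, this inequality extends to $C$ if $\|x-p\|<r$. It therefore suffices to bound $\|x-p\|$ independently of $r$, for large $r$. In case (a) this is clear.

In case (b), take $y=z$. Lemma 4(i) and (3) give $\langle x-p,x-z\rangle\le\kappa\|x-p\|^2$, whence $\|x-p\|\le2\|z-p\|$.

In case (c), choose $g\in T(p)$, which exists because $p$ is an interior point. From $\bar f(x,p)\ge0$, $\nabla_1D_\varphi(p,p)=0$ and Lemma 4(ii) we get

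$$(\lambda-\theta)\nu\|x-p\|^2\le-f(p,x)\le\|g\|\,\|x-p\|.\qquad∎$$

## 3 The algorithm and its convergence analysis

With $\rho$ as in A3, we impose condition (2) in the following form.

**R1** The parameters satisfy $0<\lambda_k\le\bar\lambda$, and $\displaystyle\delta:=\frac{\nu-\mu}{\nu+\mu}-2\rho(\nu+\mu)\bar\lambda>0$.

**Algorithm 1** [12]

1. Select $x^0\in\operatorname{int}C$ and set $k=0$.
2. Compute any $x^{k+1}\in\operatorname{int}C$ satisfying
$$f(x^{k+1},y)+\lambda_k\langle\nabla_1D_\varphi(x^{k+1},x^k),y-x^{k+1}\rangle\ge0\quad\text{for all }y\in C. \tag{14}$$
3. Stop if $x^{k+1}=x^k$. Otherwise increase $k$ by one and return to step 2.

*Remark 2* If the algorithm stops, (14) shows that the last point solves (1), and we continue the sequence as a constant. Step 2 can be carried out in each case of Theorem 1, in particular whenever $\rho=0$. Its solution need not be unique. The results below hold for every sequence satisfying (14).

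Put $\Delta_k=x^{k+1}-x^k$ and $\gamma_k=1/((\nu+\mu)\lambda_k)$. Condition (14) says that $g^k=-\lambda_k\nabla_1D_\varphi(x^{k+1},x^k)$ belongs to $T(x^{k+1})$. Setting $w_i^k=e_i/\gamma_k\ge0$ in Lemma 4(i), we obtain

$$v^k:=g^k+\sum_iw_i^ka_i=-\frac{\Delta_k}{\gamma_k},\qquad\sum_iw_i^kl_i(x^{k+1})\le\frac{\kappa}{\gamma_k}\|\Delta_k\|^2. \tag{15}$$

**Lemma 6** *Let $q\in\mathbb R^n$ and $\rho'\ge0$. If*

$$\langle v^k,x^{k+1}-q\rangle+\rho'\|v^k\|^2+\sum_iw_i^kl_i(x^{k+1})\ge0,$$

*then*

$$\|x^{k+1}-q\|^2+\Big(1-2\kappa-\frac{2\rho'}{\gamma_k}\Big)\|\Delta_k\|^2\le\|x^k-q\|^2.$$

*Under R1, the coefficient of $\|\Delta_k\|^2$ is at least $\delta$ when $\rho'=\rho$.*

*Proof* Multiply the hypothesis by $2\gamma_k$. Then use (15) and the identity

$$2\langle\Delta_k,x^{k+1}-q\rangle=\|x^{k+1}-q\|^2-\|x^k-q\|^2+\|\Delta_k\|^2.$$

The last assertion holds because $1-2\kappa=(\nu-\mu)/(\nu+\mu)$. ∎

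**Theorem 2** *Assume A1–A3 and R1, and let $\{x^k\}$ be generated by Algorithm 1. Then:*

*(i) $\|x^{k+1}-z\|^2+\delta\|\Delta_k\|^2\le\|x^k-z\|^2$ for all $k$;*

*(ii) the sequence is bounded and $\sum_k\|\Delta_k\|^2\le\|x^0-z\|^2/\delta$;*

*(iii) every cluster point belongs to $S(f,C)$.*

*Proof* Lemmas 5 and 6 give (i), and (ii) follows by summation. By (12) and (15), for every $y\in C$,

$$f(x^{k+1},y)\ge-(\nu+\mu)\bar\lambda\big(\|\Delta_k\|\,\|y-x^{k+1}\|+\kappa\|\Delta_k\|^2\big).$$

The right side tends to zero by (ii), so A1 gives (iii). ∎

For a general bifunction, convergence of the whole sequence needs a further hypothesis (see Example 2). The one below is local, and its constant $\rho'$ is not restricted by $\bar\lambda$.

**Theorem 3** *Assume A1–A3 and R1. Suppose that for each $\bar x\in S(f,C)$ there are $t\in(0,1]$, $\rho'\ge0$ and a neighborhood $U$ of $\bar x$ in $C$ such that $z+t(\bar x-z)$ is a $\rho'$-Minty point on $U$. Then every sequence generated by Algorithm 1 converges to a point of $S(f,C)$.*

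*Proof* By Theorem 2 there is a cluster point $\bar x\in S(f,C)$. Take $t,\rho',U$ as in the hypothesis, and put $q=z+t(\bar x-z)$ and $c=2\rho'(\nu+\mu)\bar\lambda$. When $x^{k+1}\in U$, Lemmas 5 and 6 give

$$\|x^{k+1}-q\|^2\le\|x^k-q\|^2+c\|\Delta_k\|^2.$$

Since $\|x-q\|^2=t\|x-\bar x\|^2+(1-t)\|x-z\|^2-t(1-t)\|\bar x-z\|^2$, this reads

$$\|x^{k+1}-\bar x\|^2\le\|x^k-\bar x\|^2+\varepsilon_k, \tag{16}$$

where

$$t\,\varepsilon_k=(1-t)\big(\|x^k-z\|^2-\|x^{k+1}-z\|^2\big)+c\|\Delta_k\|^2.$$

By Theorem 2, the numbers $\varepsilon_k$ are nonnegative and summable.

Let $r>0$ be so small that $U$ contains all points of $C$ within $2r$ of $\bar x$. Choose $j$ such that $\|x^j-\bar x\|^2+\sum_{k\ge j}\varepsilon_k<r^2$ and $\|\Delta_k\|<r$ for all $k\ge j$. Induction with (16) shows that $\|x^k-\bar x\|<r$ for all $k\ge j$. As $r$ can be arbitrarily small, $x^k\to\bar x$. ∎

**Corollary 1** *Assume A1, A2 and $0<\lambda_k\le\bar\lambda$. In each of the following cases, Algorithm 1 is well defined and every sequence it generates converges to a solution:*

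*(a) $f$ is pseudomonotone and $S(f,C)\ne\emptyset$;*

*(b) $f(x,y)=f_1(x,y)+\langle F(x),y-x\rangle$, where $f_1$ is monotone, $F$ is continuous and piecewise affine, and the two summands have a common $0$-Minty point $z$.*

*Proof* In both cases A3 and R1 hold with $\rho=0$, and Theorem 1(b) applies. In case (a) every solution is a $0$-Minty point, so Theorem 3 applies with $t=1$.

In case (b), put $G(x)=\langle F(x),x-z\rangle$. Then $0\le G(x)\le-f(x,z)$ on $C$, so $G(\bar x)=0$ at any solution $\bar x$. If $x\in C$ is close to $\bar x$, the points $\bar x$, $x$ and $2x-\bar x$ lie in one polyhedral subset of $C$ on which $F$ is affine. Therefore

$$0\le G(2x-\bar x)=2G(x)+2\langle F(x)-F(\bar x),x-\bar x\rangle.$$

Using $f(\bar x,x)\ge0$ and the monotonicity of $f_1$, we get

$$f(x,\bar x)\le f(x,\bar x)+f(\bar x,x)\le-\langle F(x)-F(\bar x),x-\bar x\rangle\le G(x)\le-f(x,z).$$

By A2, $f(x,(\bar x+z)/2)\le0$. Thus Theorem 3 applies with $t=1/2$ and $\rho'=0$. ∎

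Case (a) contains [12, Theorem 4]. We now come to the main result.

**Theorem 4** *Assume A1–A3 and R1, and let $f$ be piecewise polyhedral. There is a constant $M$, depending only on $f,A,b,z,\rho,\bar\lambda,\mu,\nu$, such that every sequence generated by Algorithm 1 satisfies*

$$\sum_{k=0}^\infty\|x^{k+1}-x^k\|\le M\|x^0-z\|.$$

*In particular, the whole sequence converges to a point of $S(f,C)$.*

*Proof* After a translation we may assume $z=0$. We verify the hypothesis of Lemma 3.

Write the closure in Definition 3 as a finite union of nonempty polyhedra $G_j$. Let $P_j$ be the closed cone generated by $\{1\}\times G_j\times\mathbb R^m_+$, which is a polyhedral cone. For $\xi=(s,x,g,w)$, define the linear functions

$$v(\xi)=g+\sum_iw_ia_i,\qquad\hat l_i(\xi)=s\,l_i(0)-\langle a_i,x\rangle.$$

For every $\xi\in P_j$ we have

$$w_i\ge0,\qquad\hat l_i(\xi)\ge0,\qquad\langle v(\xi),x\rangle+\rho\|v(\xi)\|^2+\sum_iw_i\hat l_i(\xi)\ge0. \tag{17}$$

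Indeed, these inequalities hold on $\{1\}\times G_j\times\mathbb R^m_+$ by (13) and continuity. They extend to $P_j$ by homogeneity and continuity.

Fix a subspace $L$. Apply Lemma 2 to each cone $P_j$, with the linear map

$$\Lambda\xi=\big(v(\xi),\,x-\Pi_Lx\big).$$

For each $k$, the vector $\xi=(1,x^{k+1},g^k,w^k)$ lies in some $P_j$. Hence $\xi=\xi'+\xi''$, where $\xi'=(s',x',g',w')$ and $\xi''=(s'',x'',g'',w'')$ belong to $P_j$, and

$$v(\xi')=0,\qquad x'\in L,\qquad\|x''\|\le c\big(\|v^k\|+\operatorname{dist}(x^{k+1},L)\big).$$

The constant $c$ depends only on $L$ and on the finitely many cones $P_j$.

Take $q=x'$, so that $x''=x^{k+1}-q$. Since $\|v^k\|\le(\nu+\mu)\bar\lambda\|\Delta_k\|$, the second inequality of (4) holds with $c_L=c\max\{1,(\nu+\mu)\bar\lambda\}$.

To obtain the first inequality, note that $v(\xi'')=v^k$. The first two inequalities of (17), applied to $\xi'$ and $\xi''$, give

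$$0\le w_i''\le w_i^k,\qquad0\le\hat l_i(\xi'')\le l_i(x^{k+1}).$$

The last inequality of (17), applied to $\xi''$, therefore yields

$$\langle v^k,x^{k+1}-q\rangle+\rho\|v^k\|^2+\sum_iw_i^kl_i(x^{k+1})\ge0.$$

By Lemma 6, the first inequality of (4) holds.

Lemma 3 now gives the length estimate. Hence the sequence converges, and its limit is a solution by Theorem 2(iii). ∎

The argument also covers the classical proximal point method.

**Corollary 2** *Let the graph of $\mathcal T:\mathbb R^n\rightrightarrows\mathbb R^n$ be a finite union of polyhedra. Suppose that, for some $z$ and $\rho\ge0$, we have $\langle g,x-z\rangle\ge-\rho\|g\|^2$ whenever $g\in\mathcal T(x)$. If $\gamma_k\ge\gamma>2\rho$, then every sequence with $x^k-x^{k+1}\in\gamma_k\mathcal T(x^{k+1})$ has finite length and converges to a zero of $\mathcal T$.*

*Proof* Repeat the proof of Theorem 4 with the $G_j$ equal to the pieces of the graph of $\mathcal T$, omitting $w$ and $\hat l_i$. The last inequality of (17) follows from the hypothesis. Lemma 6 holds with $\kappa=0$ and $v^k=-\Delta_k/\gamma_k$, so (4) holds with $\delta=1-2\rho/\gamma$. Lemma 3 gives finite length. The limit is a zero because $v^k\to0$ and the graph is closed. ∎

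Three examples show the limits of these results. Each is a variational inequality with $A=-I$, so the inner product is the standard one. By Lemma 4(i), condition (14) becomes

$$\gamma_kF(x^{k+1})=e^k-\Delta_k,\qquad0\le e_i^k\,l_i(x^{k+1})\le\kappa(\Delta_k)_i^2. \tag{18}$$

**Example 1** (The constant in (2) cannot be increased.) Use the logarithmic-quadratic kernel on $C=\mathbb R^2_+$. Let $\rho,\lambda>0$ satisfy $2\rho\lambda>(\nu-\mu)/(\nu+\mu)^2$. With $\gamma=1/((\nu+\mu)\lambda)$, this means $2\rho/\gamma>1-2\kappa$. Choose $s\in(0,1/2)$ with $2\rho/\gamma>1-2\kappa+2\kappa s$. For small $\varepsilon>0$, put

$$z=(s,s),\quad p=(1,1+\varepsilon),\quad p'=(1+\varepsilon,1),\quad g=\frac1\gamma\Big(\varepsilon+\kappa\varepsilon^2,\ -\varepsilon+\frac{\kappa\varepsilon^2}{1+\varepsilon}\Big).$$

If $F(p)=g$, then the step from $p'$ to $p$ satisfies (14) with parameter $\lambda$.

Let $Q(x,u)=\langle u,x-z\rangle+\rho\|u\|^2$ and $\mathbf 1=(1,1)$. For small $\varepsilon$,

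$$Q(p,g)=\frac{\varepsilon^2}\gamma\Big(\frac{2\rho}\gamma-1+2\kappa-2\kappa s+O(\varepsilon)\Big)>0,\qquad\langle g+\varepsilon\mathbf 1,p-z\rangle>0.$$

Moreover, $Q(p,g+\tau\mathbf 1)$ increases with $\tau\ge0$, since $\langle g,\mathbf 1\rangle>0$ and $\langle p-z,\mathbf 1\rangle>0$.

Let $\psi:[0,1]\to\mathbb R^2$ be the piecewise linear path with nodes $\psi(0)=0$, $\psi(1/2)=g+\varepsilon\mathbf 1$ and $\psi(1)=g$. The strict inequalities above give $r\in(0,\varepsilon/2)$ such that $Q(x,\psi(t))\ge0$ whenever $\|x-p\|_\infty\le r$ and $t\in[0,1]$.

On this square define $F(x)=\psi(1-\|x-p\|_\infty/r)$. Define $F$ near $p'$ by exchanging the two coordinates, and let $F=0$ elsewhere. Then $F$ is continuous and piecewise affine, $F(z)=0$, and $Q(x,F(x))\ge0$ on $C$. Since $\|F\|=O(\varepsilon)$, we also have $z-2\rho F(x)\in C$ for small $\varepsilon$. By Remark 1, the solution $z$ is a $\rho$-Minty point. Nevertheless, Algorithm 1 with $\lambda_k\equiv\lambda$ admits the sequence $p',p,p',p,\dots$, and neither point is a solution.

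**Example 2** (Theorem 4 fails in degree two.) Let

$$C=\{x\in\mathbb R^3:x_1\ge-2,\ x_2\ge-2,\ x_3\ge0\},\qquad F(x)=(-x_2x_3,\ x_1x_3,\ x_3^2).$$

Since $\langle F(x),x\rangle=x_3^3\ge0$, the origin is a $0$-Minty point. Take any kernel, any constant $\lambda_k$ (so that $\gamma_k\equiv\gamma$), and $x^0=(1,0,1)$.

Put $t_k=x_3^k$. This sequence decreases, because $F_3>0$ on $\operatorname{int}C$ and $\varphi'(t)$ has the sign of $t-1$. By (18), $t_k-t_{k+1}+e_3^k=\gamma t_{k+1}^2$. It follows that $e_3^k\le\gamma t_0(t_k-t_{k+1})$ and

$$t_k-t_{k+1}\le\gamma t_{k+1}^2\le(1+\gamma t_0)(t_k-t_{k+1}).$$

The left inequality gives $1/t_{k+1}-1/t_k\le\gamma$, and the right one telescopes. Hence $\vartheta_k=\gamma t_{k+1}$ satisfies $\sum_k\vartheta_k=\infty$ and $\sum_k\vartheta_k^2<\infty$.

Write $\zeta_k=x_1^k+\mathrm ix_2^k$ and $E_k=e_1^k+\mathrm ie_2^k$. Then (18) gives

$$\zeta_{k+1}-\zeta_k=-\mathrm i\vartheta_k\zeta_{k+1}+E_k.$$

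This is a step of Algorithm 1 for the planar map $\zeta\mapsto\mathrm i\zeta$, which has the origin as a $0$-Minty point. Thus $|\zeta_k|\le1$ by Theorem 2(i), and $|\zeta_{k+1}-\zeta_k|\le2\vartheta_k|\zeta_{k+1}|$ by Lemma 4(ii). In particular, no $\zeta_k$ vanishes.

Since $l_1,l_2\ge1$ along the sequence, (18) gives $|E_k|\le2\vartheta_k^2|\zeta_{k+1}|$. Therefore

$$\zeta_k/\zeta_{k+1}=1+\mathrm i\vartheta_k+O(\vartheta_k^2).$$

So $|\zeta_k|$ has a positive limit, while the argument of $\zeta_k$ tends to $-\infty$ with increments tending to zero. The cluster points of $\{x^k\}$ fill a circle.

**Example 3** (No rate holds in Theorem 4.) On $C=\mathbb R^2_+$, let

$$F(x)=\big(\max\{x_2-x_1,0\},\ \max\{x_1-x_2,0\}\big).$$

The origin is a $0$-Minty point. Let $\{\tau_k\}$ be any sequence that decreases strictly to $1$. Put $x^k=(\tau_k,\tau_{k+1})$ for even $k$ and $x^k=(\tau_{k+1},\tau_k)$ for odd $k$. Then (14) holds with

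$$\lambda_k=\frac{\tau_{k+1}-\tau_{k+2}}{-\tau_k\,\varphi'(\tau_{k+2}/\tau_k)}.$$

Since $\varphi'(t)\le(\nu+\mu)(t-1)$, we have $0<\lambda_k\le1/(\nu+\mu)$. Thus Theorem 4 applies, and convergence can be arbitrarily slow.

The limit $(1,1)$ is not a $\rho$-Minty point for any $\rho$, even locally. Indeed, at $x=(t,t+\varepsilon)$ with $t<1$, the inequality of Remark 1 would require $\varepsilon(1-t)\le\rho\varepsilon^2$, which fails for small $\varepsilon>0$.

## 4 Conclusions

Under A1, A2 and the parameter bound (2), one weak Minty point ensures that the sequences generated by the interior proximal point method are bounded and cluster only at solutions. For piecewise polyhedral bifunctions it also ensures finite length, and hence convergence. For other bifunctions convergence can fail, but it holds under the local condition of Theorem 3, which includes the pseudomonotone case of [12]. The constant in (2) cannot be increased for the logarithmic-quadratic kernel. We have not settled the case of equality in (2), nor the best constant for other kernels.
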